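# The Price of SINR-Only Feedback in Power Management for Mean-Feasible Networks

Claude

*Autonomous unpublished manuscript*

We study target-rate power management when the channel gains are drawn independently over time from an unknown law with finite variance, and the network is feasible on average. Zhou, Mertikopoulos, Moustakas, Bambos and Glynn showed that links measuring both their interference and their signal-to-interference-and-noise ratio (SINR) can converge almost surely to the optimal power of the mean channel. Their SINR-only algorithm converges to a different vector and excludes deep fades. We determine how fast the mean-channel optimum can be reached, in the worst case, from the SINR alone.

Suppose that thermal noise is constant but unknown, and that the direct gains have fading order at least $m$ (Rayleigh fading has order one). If each direct gain is independent of the cross gains at its receiver, the optimal exponent of almost sure convergence is $1/(6-\min\{m,2\})$. If the gains may be correlated and $0<m<\infty$, the optimal rate is $(\log\log t/\log t)^2$. Our algorithms are distributed, use a common clock, and are tuned to the class of channels. Our lower bounds hold for centralized policies on two links. If the noise may also be random, no policy converges on every network.

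*Key words:* power management; SINR feedback; almost sure convergence; lower bounds.

## 1. Introduction

Power control lets the links of a wireless network meet their service targets with as little power as possible. In a static network, the algorithm of Foschini and Miljanic (1993) does so from one measurement per link and slot, the SINR. In a fluctuating network, a natural goal is the optimal power vector of the mean channel, which can be learned by stochastic approximation (Holliday et al. 2003).

Zhou et al. (2021) give two algorithms for fluctuating networks.¹ Variant A reaches the mean-channel optimum, but each link must also measure its interference. Variant B needs only the SINR. However, its guarantee requires direct gains bounded away from zero and a different feasibility condition, and its limit is in general a different power vector.

We ask whether a better algorithm can combine the guarantee of Variant A with the feedback of Variant B. The obstacle is that a drop in SINR may come from a fade of the signal or from a burst of interference, and the two call for different powers. The links can separate these causes by varying their powers, but convergence forces the variations to die out.

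### 1.1. Our Contributions and Related Work

The table gives our results for gains with finite variance, the moment condition of Zhou et al. Each entry concerns almost sure convergence on every network of the class. The theorems cover all moment orders $q\ge2$.

| Feedback | Channel | Result |
|---|---|---|
| SINR and interference | any dependence | every exponent below $1/2$ is attainable (Remark 1) |
| SINR only | constant noise, independent direct gains, fading order $m$ | optimal exponent $1/(6-\min\{m,2\})$ (Theorem 1) |
| SINR only | constant noise, any dependence, $0<m<\infty$ | optimal rate $(\log\log t/\log t)^2$ (Theorem 2) |
| SINR only | random noise | no policy always converges (Proposition 1) |

1. **Convergence from the SINR Alone.** With constant noise and independent direct gains, we need no assumption on deep fades. Every exponent below $1/6$ is then attainable, and every exponent below $1/5$ is attainable under Rayleigh fading. Earlier stochastic schemes (Ulukus and Yates 1998, Holliday et al. 2003, Zhou et al. 2021) rely on unbiased samples of the equation that they solve. The SINR provides no such sample of the mean-channel equation.

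   Our links instead probe the channel, an idea used for admission control by Bambos et al. (1995). Separating signal from interference is then a deconvolution problem with two unknown laws, in the spirit of Kotlarski (1967). Unlike Brenner Miguel et al. (2023), we have no separate sample of either factor. We eliminate one factor by cross-multiplication, as in blind channel identification (Xu et al. 1995). We then use a three-lines argument, as Moitra and Saks (2013) and Polyanskiy et al. (2017) do for population recovery.

2. **Matching Lower Bounds.** For each policy we find one fixed network on which a faster rate fails with probability one. Even for independent direct gains bounded away from zero, no exponent above $1/4$ is possible.

   That optimal actions can be uninformative is known from adaptive control (Lai and Robbins 1982) and pricing (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014). Closest to our bounds is the $t^{-1/4}$ last-iterate barrier of Fiegel et al. (2025) for matrix games with bandit feedback. Our exponent $1/4$ has the same origin. The smaller exponents and the logarithmic rate need different constructions. For the latter we use moment matching (Lepski et al. 1999, Wu and Yang 2019). Randomizing over an infinite cube to obtain one fixed hard instance follows Antos and Lugosi (1998). We know of no earlier upper or lower bounds on the rate for the problem studied here.

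## 2. Model, Background, Motivation

### 2.1. Setup

There are $N$ links. Link $i$ has SINR target $r_i>0$, and the power vector lies in $\mathcal P=\prod_i[0,p_i^{\max}]$. In slot $t$, link $i$ uses power $P_i^t$ and observes
$$S_i^t=\frac{G_{ii}^tP_i^t}{\eta_i+\sum_{j\ne i}G_{ij}^tP_j^t}.$$
The power that it needs on the mean channel is
$$\mathcal T_i(\mathbf p)=r_i\,\frac{\mathbf E[\eta_i]+\sum_{j\ne i}\mathbf E[G_{ij}]p_j}{\mathbf E[G_{ii}]}.$$

**ASSUMPTION 1.** *For a given $q\ge2$:*

1. *The nonnegative matrices $\mathbf G^t$ are iid, with $G_{ii}>0$ almost surely and $\mathbf E[G_{ij}^q]<\infty$ for all $i,j$.*
2. *The noise powers $\eta_i$ are positive constants.*
3. *The map $\mathcal T$ has a fixed point $\mathbf p^*\in\mathcal P$.*

The last condition is the Type-I mean-feasibility of Zhou et al., with the optimum inside the power limits. The fixed point is positive and unique, since $\mathcal T$ is a contraction (see the proof of Lemma 1).

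**DEFINITION 1.** A network has *fading order at least* $m\in[0,\infty]$ if $\mathbf E[G_{ii}^{-b}]<\infty$ for all $i$ and all $0<b<m$. The class $\mathcal C(m,q)$ consists of all such networks that satisfy Assumption 1. In its subclass $\mathcal I(m,q)$, each $G_{ii}$ is independent of the vector $(G_{ij})_{j\ne i}$.

The condition is empty for $m=0$. Rayleigh fading has order $1$, Nakagami-$m$ fading has order $m$, and lognormal shadowing has order $\infty$.

**DEFINITION 2.** A *policy* chooses $\mathbf P^t\in\mathcal P$ as a measurable function of all earlier SINR vectors and an independent random seed. It is *local* if $P_i^t$ depends only on $t$, $r_i$, $p_i^{\max}$ and the earlier SINRs of link $i$.

Policies know neither $\eta$ nor the law of $\mathbf G$. We write $\|\cdot\|$ for the maximum norm.

### 2.2. The Two Dual Averaging Variants

Variant A of Zhou et al. averages the residuals $G_{ii}p_i-r_i(\eta_i+\sum_{j\ne i}G_{ij}p_j)$ and converges to $\mathbf p^*$. Variant B first divides each residual by $G_{ii}$, which makes it computable from the SINR.

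On $\mathcal I(m,q)$, this division replaces $\mathcal T_i$ by $\mathbf E[G_{ii}]\,\mathbf E[1/G_{ii}]\,\mathcal T_i$. The extra factor exceeds one unless $G_{ii}$ is constant, and it is infinite under Rayleigh fading.

### 2.3. Motivation of the Paper

Zhou et al. also allow the noise to be random. We first show that this generality must be given up.

**PROPOSITION 1.** *If the noise may be iid rather than constant, no policy converges to $\mathbf p^*$ on all mean-feasible networks. This holds even if all gains and noise powers are bounded above and away from zero, and each direct gain is independent of the noise and cross gains at its receiver.*

*Proof:* Let the $Z_i$ be independent and uniform on $\{1,4\}$, and let $c>0$. For $j\ne i$, set $(G_{ii},G_{ij},\eta_i)=(1/Z_i,c,c)$ in one network and $(1,cZ_i,cZ_i)$ in another. The SINRs coincide at every power vector. Both networks are mean-feasible for small $c$. Their maps $\mathcal T$ differ by the factor $25/16$, so their fixed points differ. ∎

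Constant noise removes this ambiguity, but only slowly. The following heuristic, for $q=2$ and $m<2$, is made precise in Section 5.2. Suppose that with probability $\varepsilon^2$ the SINR drops by a factor $\varepsilon$. Attributing the drop to interference rather than fading changes $\mathbf p^*$ by about $\varepsilon$.

If the powers stay within $\varepsilon$ of the optimum, the two explanations change the law of the SINR by only about $\varepsilon^3$. This change occurs in a range that ordinary fading visits with probability $\varepsilon^m$. Detecting it therefore takes about $\varepsilon^{m-6}$ slots.

## 3. Power Control via Common Back-Off

Fix a positive *base vector* $\mathbf b\in\mathcal P$ and a link $i$, and put
$$X=\frac{\eta_i}{G_{ii}},\qquad J=1+\frac1{\eta_i}\sum_{j\ne i}G_{ij}b_j .$$
If all links transmit at $\mathbf b/(1+z)$ for a common *level* $z\ge0$, then link $i$ can compute $R(z)=b_i/S_i$. We have
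$$R(z)=X(J+z),\qquad \mathcal T_i(\mathbf b)=r_i\,\frac{\mathbf E[J]}{\mathbf E[1/X]}. \tag{1}$$
The law of $X$ does not depend on $\mathbf b$. Moreover, $J\ge1$, and $\mathbf E[J^q]$ is bounded uniformly in $\mathbf b$.

**DEFINITION 3.** For every large $n$, a *probing scheme* prescribes $n$ deterministic levels and estimators $\hat J,\hat G$ based on the resulting samples of $R$. It has *accuracy* $\Delta_n$ on a network if its levels are $O(\Delta_n)$ and there are $C,c>0$ such that, for every link, base vector and large $n$,
$$\Pr\big(|\hat J-\mathbf E[J]|+|\hat G-\mathbf E[1/X]|>C\Delta_n\big)\le Cn^{-c}.$$

The following local policy starts from an index $k_0$ large enough for the scheme to be defined.

---
**Algorithm 1** Power Control via Common Back-Off

1. Each link sets $b_i=p_i^{\max}$.
2. **For** epochs $k=k_0,k_0+1,\dots$, of length $n_k=\lceil e^{\sqrt k}\rceil$, each link $i$:
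   - transmits at $b_i/(1+z)$, as $z$ runs through the $n_k$ levels of the scheme;
   - computes $\hat J$ and $\hat G$ from its own observations;
   - replaces $b_i$ by the projection of $r_i\hat J/\hat G$ onto $[p_i^{\max}/k,\,p_i^{\max}]$, or by $p_i^{\max}$ if $\hat G\le0$.
---

**LEMMA 1.** *Let Assumption 1 hold, and let $\Delta_n=n^{-a}$ or $\Delta_n=(\log\log n/\log n)^{a}$ for some $a>0$. If the scheme has accuracy $\Delta_n$, then almost surely*
$$\|\mathbf P^t-\mathbf p^*\|=O\big(\Delta_{\lfloor t/(1+\log^2t)\rfloor}\big).$$

*Proof:* Write $\mathcal T(\mathbf p)=W\mathbf p+\gamma$ with $W\ge0$ and $\gamma>0$. Then $W\mathbf p^*=\mathbf p^*-\gamma\le\rho\,\mathbf p^*$ for some $\rho<1$. So $\mathcal T$ is a $\rho$-contraction in the norm $\|\mathbf x\|_*=\max_i|x_i|/p_i^*$.

The gains in epoch $k$ are independent of its base vector $\mathbf b^k$, and $\sum_kn_k^{-c}<\infty$. By (1) and the Borel–Cantelli lemma, almost surely $r_i\hat J/\hat G=\mathcal T_i(\mathbf b^k)+O(\Delta_{n_k})$. For large $k$ the projection interval contains $p_i^*$, so
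$$\|\mathbf b^{k+1}-\mathbf p^*\|_*\le\rho\|\mathbf b^k-\mathbf p^*\|_*+O(\Delta_{n_k}).$$
Since $\Delta_{n_{k+1}}/\Delta_{n_k}\to1$, we get $\|\mathbf b^k-\mathbf p^*\|=O(\Delta_{n_k})$. Probing adds an error of the same order.

Finally, a slot $t$ in epoch $k>k_0$ satisfies $n_{k-1}\le t\le kn_k$. Hence $k\le1+\log^2t$ and $n_k\ge t/(1+\log^2t)$. ∎

**REMARK 1.** A link that also measures its interference plus noise can recover $G_{ii}^t$. Sample means then estimate $\mathcal T_i(\mathbf b)$ without probing. The same proof, with Chebyshev's inequality, gives the rate $O(t^{-a})$ for every $a<1/2$.

## 4. Learning While the Powers Settle

This section provides one tool for the upper bounds and one for the lower bounds. Lemmas 3 and 4 are proved in the appendix.

### 4.1. Stability of Analytic Continuation

We use the following form of the three-lines theorem (Hirschman 1953; see Grafakos 2014, Lemma 1.3.8).

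**LEMMA 2. (Hirschman)** *Let $u<x<v$ and $\vartheta=(x-u)/(v-u)$. Let $\mu$ be the probability measure on the line $s=u+\mathrm i\omega$ with density proportional to $1/(\cosh\frac{\pi\omega}{v-u}-\cos\pi\vartheta)$. If $F$ is continuous and bounded by $B$ on the strip $u\le\operatorname{Re}s\le v$, and holomorphic inside it, then*
$$\log|F(x)|\le(1-\vartheta)\int\log|F|\,d\mu+\vartheta\log B.$$

Fix $\sigma\in[0,1)$ and put $\beta=(q-\sigma)/(q-1)\in(1,2]$. Let $\mu_1$ and $\mu_0$ be the measures of Lemma 2 for
$$(u,x,v)=(\sigma,1,q)\qquad\text{and}\qquad(u,x,v)=\Big(\frac{\sigma-1}2,\,0,\,\frac{q-1}2\Big),$$
respectively. In both cases $1-\vartheta=1/\beta$. From now on, $\mu=\mu_0+\mu_1$.

**LEMMA 3.** *Let $X>0$ satisfy $\mathbf E[X^\sigma+X^{-q}]<\infty$, and put $g(s)=\mathbf E[X^s]$. Let $F$ be continuous and bounded by $B\ge1$ on $\operatorname{Re}s\le q$, and holomorphic inside. Then*
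$$|F(0)|+|F(1)|\le CB\Big(\int|s\,g(s)F(s)|\,d\mu\Big)^{1/\beta},$$
*where $C$ depends only on $\sigma$, $q$ and the law of $X$.*

The lemma needs no condition on the zeros or the decay of $g$. This is what lets us treat arbitrary fading laws.

### 4.2. A Testing Lemma

All lower bounds use two links with
$$r=\eta=(1,1),\quad p^{\max}=(2,2),\quad G_{22}=1,\quad G_{21}=0,\quad G_{11}=G,\quad G_{12}=J-1, \tag{2}$$
where $J\ge1$. Thus $p_2^*=1$ and $p_1^*=\mathbf E[J]/\mathbf E[G]$. When $P_2=p$, we reveal to the policy
$$V=\frac{G}{1+p(J-1)}.$$
Together with the powers, this determines both SINRs.

Let the law of $(G,J)$ depend measurably on $\theta\in\{0,1\}^{\mathbb N}$, with $p_1^*(\theta)\le2$. Denote the law of $V$ by $Q_{\theta,p}$, and put $H(Q,Q')=1-\int\sqrt{dQ\,dQ'}$. Recall that $H$ is jointly convex, that $H\le\mathrm{TV}\le\sqrt{2H}$, and that $H\le\frac12\int(dQ-dQ')^2/dQ$.

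**LEMMA 4.** *Let $\varepsilon_t>0$. Suppose there are integers $t_1$ and $\tau_k\to\infty$, and numbers $h_{k,t}\ge0$, such that the following hold whenever $\theta$ and $\theta'$ differ exactly in coordinate $k$:*

1. *$|p_1^*(\theta)-p_1^*(\theta')|>2\varepsilon_{\tau_k}$.*
2. *$H(Q_{\theta,p},Q_{\theta',p})\le2^{-k}$ for all $p\in[0,2]$.*
3. *$H(Q_{\theta,p},Q_{\theta',p})\le h_{k,t}$ if $t\ge t_1$ and $|p-1|\le\varepsilon_t$.*

*Suppose also that $\sum_{t_1\le t<\tau_k}h_{k,t}\to0$. Then for every policy there is a $\theta$ under which, almost surely, $\|\mathbf P^t-\mathbf p^*\|>\varepsilon_t$ for infinitely many $t$.*

## 5. Optimal Rates of SINR-Only Power Control: Independent Direct Gains

**THEOREM 1.** *Let $q\ge2$, $m\in[0,\infty]$ and*
$$a^*=\frac{q-1}{4q-2-\min\{m,2\}}.$$

1. *For every $0<a<a^*$ there is a local policy, depending only on $a,m,q$, such that $\|\mathbf P^t-\mathbf p^*\|=O(t^{-a})$ almost surely on every network in $\mathcal I(m,q)$.*
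2. *Let $m>0$ and $0<\varepsilon_t=o(t^{-a^*})$. For every policy there is a network of the form (2) in $\mathcal I(m,q)$ on which, almost surely, $\|\mathbf P^t-\mathbf p^*\|>\varepsilon_t$ infinitely often. If $m\ge2$, its direct gains can be taken bounded away from zero and its cross gains bounded. For $m=0$, the conclusion holds with $\varepsilon_t=t^{-a}$ for every $a>a^*$.*

### 5.1. Upper Bound

*Proof of Statement 1:* Choose $\sigma\in[0,1)$, with $\sigma=0$ or $2\sigma<m$, and a number $a'$ such that
$$a<a'<\frac{q-1}{4q-2-2\sigma}=\frac1{2+2\beta}.$$
By Lemma 1, it suffices to find a scheme of accuracy $n^{-a'}$. All constants below are uniform in the base vector.

*Step 1: the data.* Put $\delta=n^{-1/(2+2\beta)}$, so that $1/(\delta\sqrt n)=\delta^\beta$. Divide the $n$ slots as evenly as possible among the levels $0,\delta,2\delta$. Let $\hat f_z(s)$ be the sample mean of $R(z)^s$, and put
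$$\hat D(s)=\frac{-3\hat f_0(s)+4\hat f_\delta(s)-\hat f_{2\delta}(s)}{2\delta}.$$

Write $g(s)=\mathbf E[X^s]$ and $\varphi(s)=\mathbf E[J^s]$. By independence, $\mathbf E\hat f_z(s)=g(s)\mathbf E[(J+z)^s]$. The derivative of this expression at $z=0$ is $s\,g(s)\varphi(s-1)$. On the support of $\mu$, its third derivative in $z$ is $O((1+|s|)^3)$, because $J\ge1$. So $\hat D(s)$ has bias $O(\delta^2(1+|s|)^3)$.

On the same support, $\mathbf E|R(z)^s|^2$ is bounded. Indeed, it equals $\mathbf E[R(z)^{2\sigma}]$ on one line and is at most $\mathbf E[X^{\sigma-1}]$ on the other. Since $\mu$ has exponential tails, the error
$$\Xi=\int\Big(|\hat D(s)-s\,g(s)\varphi(s-1)|+|s|\,|\hat f_0(s)-g(s)\varphi(s)|\Big)d\mu$$
satisfies
$$\mathbf E[\Xi]=O\big(\delta^2+1/(\delta\sqrt n)\big)=O(\delta^\beta). \tag{3}$$

*Step 2: the estimator.* Let $\Psi_n$ consist of the functions $\psi(s)=\int y^s\,d\nu(y)$, where $\nu$ is a probability measure on $[1,\infty)$ with $\int y^q\,d\nu\le\log n$. They are bounded by $\log n$ on $\operatorname{Re}s\le q$, and $\varphi\in\Psi_n$ for large $n$.

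Choose $\psi\in\Psi_n$ that minimizes, to within $1/n$, the convex loss²
$$\mathcal L(\psi)=\int\big|\hat D(s)\psi(s)-s\hat f_0(s)\psi(s-1)\big|\,d\mu .$$
Set $\hat J=\psi(1)$ and $\hat G=\hat f_0(-1)/\psi(-1)$.

*Step 3: the error.* Put
$$F(s)=\varphi(s-1)\psi(s)-\varphi(s)\psi(s-1).$$
Then $|F|\le2\log^2n$ on $\operatorname{Re}s\le q$, and
$$F(1)=\hat J-\mathbf E[J],\qquad F(0)=\mathbf E[1/J]-\psi(-1).$$
The triangle inequality gives $\mathcal L(\varphi)\le\Xi\log n$ and
$$\int|s\,g(s)F(s)|\,d\mu\le\mathcal L(\psi)+\Xi\log n\le2\Xi\log n+1/n.$$
By Lemma 3, Jensen's inequality and (3),
$$\mathbf E\big[|F(0)|+|F(1)|\big]=O(\delta\log^3n).$$
Markov's inequality now shows that $|F(0)|+|F(1)|\le n^{-a'}$, except with probability $O(n^{-c})$ for some $c>0$.

Finally, $\hat f_0(-1)$ has mean $\mathbf E[1/X]\,\mathbf E[1/J]$ and variance $O(1/n)$. Also, $\mathbf E[1/J]\ge1/\mathbf E[J]$ is bounded away from zero. By Chebyshev's inequality, $\hat G$ has the required accuracy too. ∎

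**REMARK 2.** For $m>2$, five running averages replace the convex program. Use the levels $0$ and $\delta=n^{-1/4}$, and substitute sample means into
$$\mathbf E[J]=\frac{\delta\,\mathbf ER(0)}{\mathbf ER(\delta)-\mathbf ER(0)},\qquad \mathbf E[1/X]=\frac{\delta\,\mathbf E[1/R(0)]}{\mathbf E\log R(\delta)-\mathbf E\log R(0)}+O(\delta).$$
Chebyshev's inequality gives accuracy $n^{-a}$ for every $a<1/4$.

### 5.2. Lower Bound

*Proof of Statement 2:* The case $m=0$ follows by letting $m\downarrow0$, so assume $m>0$.

*Step 1: the networks.* Let $L$ have density $\ell$, and let $\xi_k$, $k\ge1$, be Bernoulli variables with means $\pi_k$, all independent. Define
$$\log G=\kappa+L+\sum_{k:\theta_k=0}d_k\xi_k,\qquad \log J=1-\sum_{k:\theta_k=1}d_k\xi_k,$$
where $\kappa$ is fixed by $\mathbf E[e^{\kappa+L}]=e^3$. Bit $k$ assigns the $k$-th disturbance either to the signal or to the interference. For each $\theta$, the variables $G$ and $J$ are independent. The parameters depend on integers $\tau_k$ chosen in Step 2.

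- **Case A: $m<2$.** Let $e^L$ be Gamma with shape $m$ and rate $1$. Put $M_k=\tau_k^{a^*/(q-1)}$, $d_k=-\log M_k$ and $\pi_k=2^{-k}M_k^{-q}$. We require $M_k\ge4$.
- **Case B: $m\ge2$.** Here $a^*=1/4$. Let $L$ be Gamma with shape $3$ and rate $q+1$. Put $d_k=2^{-k}$ and $\pi_k=2^{-k}\tau_k^{-1/4}$.

Let $\Lambda=\exp\sum_k|d_k|\xi_k$. In Case A, $\mathbf E[\Lambda^q]\le\prod_k(1+2^{-k})\le e$. In Case B, $\Lambda\le e$. In both cases,
$$1\le J\le e\Lambda,\qquad e^{\kappa+L}/\Lambda\le G\le e^{\kappa+L}\Lambda.$$
So the gains have finite $q$-th moments, and $e^{-4}\le p_1^*(\theta)\le1$. In Case A, $\mathbf E[G^{-b}]<\infty$ for $0<b<m$. In Case B, $G\ge e^\kappa$ and $J\le e$. All these networks therefore lie in the required class.

*Step 2: separation.* Changing $\theta_k$ from $0$ to $1$ multiplies $p_1^*$ by
$$\mathbf E[e^{d_k\xi_k}]\,\mathbf E[e^{-d_k\xi_k}]=1+2\pi_k(1-\pi_k)(\cosh d_k-1).$$
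We have $\cosh d_k-1\ge M_k/4$ in Case A and $\cosh d_k-1\ge d_k^2/2$ in Case B. In both cases $p_1^*$ changes by at least $e^{-4}2^{-3k-1}\tau_k^{-a^*}$.

Since $\varepsilon_t=o(t^{-a^*})$, we can choose $\tau_k\to\infty$ so that this exceeds $2\varepsilon_{\tau_k}$. That is Condition 1 of Lemma 4. Condition 2 holds because the two channels agree when $\xi_k=0$.

*Step 3: information.* Put $\chi(u)=\log(1+(p-1)(1-e^{-u}))$. Then
$$\log V=\kappa-1+L+\sum_kd_k\xi_k-\chi(\log J).$$
Only the last term depends on $\theta$, and it vanishes at $p=1$.

Let $|p-1|\le1/4$, so that $|\chi'(u)|\le\frac43|p-1|e^{-u}$ for $u\ge0$. Condition on $(\xi_l)_{l\ne k}$. After a translation common to both values of $\theta_k$, the density of $\log V$ is
$$(1-\pi_k)\ell(x)+\pi_k\ell(x-d).$$
Here $d=d_k$ if $\theta_k=0$. If $\theta_k=1$, then $d=d_k'$, where
$$|d_k'-d_k|\le\tfrac43|p-1|\min\{1,|d_k|\}.$$
Both densities are at least $\ell/2$. By the Cauchy–Schwarz inequality, the conditional value of $H$ is at most
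$$\pi_k^2\int\frac{(\ell(x-d_k')-\ell(x-d_k))^2}{\ell(x)}\,dx\le\pi_k^2(d_k'-d_k)^2\sup_y\int\frac{\ell'(x)^2}{\ell(x+y)}\,dx, \tag{4}$$
where $y$ ranges between $d_k$ and $d_k'$.

In both cases $\int\ell'^2/\ell<\infty$. In Case A, $\ell(x)$ is proportional to $\exp(mx-e^x)$ and $d_k-1/3\le y\le0$. Hence $\ell(x)/\ell(x+y)\le e^{-my}\le eM_k^m$. In Case B, $0\le y\le1$, so $\ell(x)/\ell(x+y)\le e^{q+1}$ for $x>0$.

Thus (4) is at most $C\pi_k^2M_k^m(p-1)^2$ in Case A and $C\pi_k^2(p-1)^2$ in Case B. In Case A we have $a^*(2q-m)/(q-1)=1-2a^*$. Removing the conditioning by convexity, we obtain in both cases
$$H(Q_{\theta,p},Q_{\theta',p})\le C\,4^{-k}\tau_k^{2a^*-1}(p-1)^2 .$$

Choose $t_1$ with $\varepsilon_t\le1/4$ for $t\ge t_1$, and put $h_{k,t}=C4^{-k}\tau_k^{2a^*-1}\varepsilon_t^2$. Since $\sum_{t<\tau_k}\varepsilon_t^2=O(\tau_k^{1-2a^*})$, we get $\sum_{t_1\le t<\tau_k}h_{k,t}=O(4^{-k})$. Lemma 4 completes the proof. ∎

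**REMARK 3.** For $m=1$, the hard channel is Rayleigh fading with rare blockages. The lower bound concerns an unknown fading law of order one. It does not apply to a channel known to be exactly Rayleigh.

## 6. Optimal Rates of SINR-Only Power Control: Correlated Gains

Without independence the optimum can still be learned, but no polynomial rate survives.

**THEOREM 2.** *Let $q\ge2$, $0<m<\infty$ and $\Delta_t=(\log\log t/\log t)^{2(q-1)}$.*

1. *There is a local policy, depending only on $q$, such that $\|\mathbf P^t-\mathbf p^*\|=O(\Delta_t)$ almost surely on every network in $\mathcal C(m,q)$.*
2. *Let $0<\varepsilon_t=o(\Delta_t)$. For every policy there is a network of the form (2) in $\mathcal C(m,q)$ on which, almost surely, $\|\mathbf P^t-\mathbf p^*\|>\varepsilon_t$ infinitely often.*

### 6.1. Upper Bound

*Proof of Statement 1:* By Lemma 1, it suffices to find a scheme of accuracy $\Delta_n$.

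*Step 1: a rational approximation.* Let $T_K$ be the Chebyshev polynomial of degree $K\ge2$. Put $d=\lceil q-1\rceil K$ and
$$\Phi(u)=\Big(\frac{1-T_K(1-2u)}{2K^2u}\Big)^{\lceil q-1\rceil}.$$
This is a polynomial of degree less than $d$. At $u=\sin^2\alpha$, the bracket equals $\sin^2(K\alpha)/(K\sin\alpha)^2$. Hence $\Phi(0)=1$, and $0\le\Phi(u)\le(K^2u)^{-(q-1)}$ on $(0,1]$. By the Chebyshev recursion, the absolute values of its coefficients sum to at most $7^d$.

Put $z_j=jK^{-2(q-1)}/d$ for $1\le j\le d$. Since $x^d\Phi(1/x)$ is monic of degree $d$, partial fractions give
$$\frac{x^d\Phi(1/x)}{\prod_j(x+z_j)}=1-A(x),\qquad A(x)=\sum_{j=1}^d\frac{c_j}{x+z_j}.$$
Taking residues shows that $|c_j|\le7^d(dK^{2(q-1)})^{d-1}$. So $\sum_j|c_j|\le\exp(C_qK\log K)$, where $C_q$ depends only on $q$.

For $x\ge1$ we have $0\le1-A(x)\le K^{-2(q-1)}x^{q-1}$. Both $\mathbf E[J^q]$ and $\mathbf E[J^{q-1}/X]$ are bounded uniformly in $\mathbf b$, the latter by Hölder's inequality. Up to errors $O(K^{-2(q-1)})$, the targets $\mathbf E[1/X]$ and $\mathbf E[J]$ therefore equal, respectively,
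$$\mathbf E\Big[\frac{A(J)}X\Big]=\sum_jc_j\,\mathbf E\Big[\frac1{R(z_j)}\Big],\qquad \mathbf E[JA(J)]=\sum_jc_j\Big(1-z_j\mathbf E\Big[\frac1{J+z_j}\Big]\Big). \tag{5}$$

*Step 2: the estimator.* Whatever the dependence between $X$ and $J$,
$$\mathbf E\Big[\frac1{J+z}\Big]=\frac{\mathbf E\log R(z+h)-\mathbf E\log R(z)}h+O(h). \tag{6}$$
For $0\le z\le2$, the variances of $1/R(z)$ and $\log R(z)$ are uniformly bounded. For the logarithm, this uses $m>0$.

Take $h=n^{-1/4}$ and $K=\lfloor c\log n/\log\log n\rfloor$, with $c=c(q)>0$ so small that $\sum_j|c_j|\le n^{1/16}$ for large $n$. Divide the slots as evenly as possible among the $2d$ levels $z_j$ and $z_j+h$. These levels are $O(\Delta_n)$. Define $\hat G$ and $\hat J$ by substituting sample means into (5) and (6).

They estimate the quantities in (5) with root mean square error
$$O\Big(n^{1/16}\big(h+h^{-1}\sqrt{d/n}\big)\Big)=O(n^{-1/8}).$$
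Since $K^{-2(q-1)}=O(\Delta_n)$, Chebyshev's inequality gives accuracy $\Delta_n$. ∎

### 6.2. Lower Bound

We use bursts that raise the signal and the interference by the same factor.

*Proof of Statement 2:*

*Step 1: matching moments.* For each $k\ge1$ we will choose an integer $K=K_k\ge3$. For $1\le j\le K$ put
$$u_j=\frac{j^2}{K^2},\qquad w_j=2(-1)^{j-1}\binom{2K}{K+j}\Big/\binom{2K}K .$$
Then $|w_j|\le2$. If $\Pi$ is a polynomial of degree less than $K$, the $2K$-th finite difference of $j\mapsto\Pi(j^2/K^2)$ vanishes. This says that $\sum_jw_j\Pi(u_j)=\Pi(0)$.

Let $\lambda_k=2^{-k-2}K^{-2(q-1)}$, and let the signed measure $\nu_k$ have mass $\lambda_kw_ju_j$ at $u_j$. Using $\sum_jj^{-2}<2$, we obtain
$$\int u^l\,d\nu_k=0\quad(0\le l\le K-2),\qquad\int u^{-1}d\nu_k=\lambda_k,\qquad\int u^{-q}\,d|\nu_k|\le2^{-k}. \tag{7}$$
Its positive part $\nu_k^1$ and negative part $\nu_k^0$ have equal masses, at most $2^{-k-1}$. So $\sum_k\nu_k^{\theta_k}$ has mass $1-y$, where $y\in[1/2,1]$ does not depend on $\theta$.

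*Step 2: the networks.* Let $Y$ be Gamma with shape $m$ and rate $1$, independent of the following choices. With probability $y$, set $(G,J)=(2Y/m,1)$. Otherwise, draw $U$ from the normalization of $\sum_k\nu_k^{\theta_k}$, and set $J=1/U$ and $G=JY/m$.

By (7), the gains have finite $q$-th moments. Since $G\ge Y/m$, the fading order is at least $m$. Moreover,
$$p_1^*(\theta)=\frac{y+x_\theta}{2y+x_\theta},\qquad x_\theta=\sum_k\int u^{-1}d\nu_k^{\theta_k}\in[0,1].$$
Changing bit $k$ changes $x_\theta$ by $\lambda_k$, and hence $p_1^*$ by at least $\lambda_k/18$.

Put $\tau_k=(K-1)^{K-1}$. As $K\to\infty$, we have $\Delta_{\tau_k}\sim K^{-2(q-1)}$. So we can choose $K_k\to\infty$ with $2\varepsilon_{\tau_k}<\lambda_k/18$. This gives Condition 1 of Lemma 4. Condition 2 follows from the mass bound in (7).

*Step 3: information.* Let $|p-1|\le1/5$ and $\zeta=(p-1)/p$. Given a burst with $U=u$, the variable $mpV$ equals $Y/(1-\zeta u)$. Its density is $\ell_{\zeta u}$, where
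$$\ell_w(x)=(1-w)^mx^{m-1}e^{-(1-w)x}/\Gamma(m).$$
This expression is holomorphic in $|w|<1$, and $\|\ell_w\|_{L^1}\le3^m$ when $|w|=1/2$. By Cauchy's formula, its $l$-th Taylor coefficient has $L^1$ norm at most $3^m2^l$.

By (7), the terms with $l\le K-2$ integrate to zero against $\nu_k$. Since $2|\zeta|\le\min\{1/2,\,3|p-1|\}$,
$$H(Q_{\theta,p},Q_{\theta',p})\le\frac12\Big\|\int\ell_{\zeta u}\,d\nu_k(u)\Big\|_{L^1}\le3^m2^{-k}(3|p-1|)^{K-1}.$$

Choose $t_1\ge16$ with $3\varepsilon_t\le1/\log t$ for $t\ge t_1$. Then Condition 3 holds with $h_{k,t}=3^m2^{-k}(\log t)^{-(K-1)}$. Splitting the sum at $t=e^{K-1}$ and using $\log t_1>e$ gives
$$\sum_{t_1\le t<\tau_k}(\log t)^{-(K-1)}\le e^{K-1}e^{-(K-1)}+\tau_k(K-1)^{-(K-1)}=2.$$
Hence $\sum_{t_1\le t<\tau_k}h_{k,t}\to0$, and Lemma 4 applies. ∎

## 7. Conclusion

Under constant thermal noise, the convergence guarantee of Variant A can be obtained from the feedback of Variant B, provided the direct gains are independent of the cross gains or have positive fading order. The speed available with interference measurements cannot be recovered. With finite variance, the exponent $1/2$ falls to a value between $1/6$ and $1/4$ under independence, and the rate becomes logarithmic under correlation.

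Three questions remain. Our policies are tuned to the class, and we do not know whether local policies can adapt to $m$ and $q$. Theorem 1 determines the exponent but not the subpolynomial factors. Finally, we attain the optimal exponent with a fixed number of stored quantities only when $m>2$.

## Endnotes

1. Our terminology follows the preprint of Zhou et al., which proves almost sure convergence for lazy projections. The journal version uses eager projections and proves a mean square error of $O(1/t)$. Our proofs use neither result.

2. The choice can be made measurably. The admissible measures $\nu$ form a weakly compact metrizable set, on which $\mathcal L$ is continuous because $\sigma<q$. Take the first element of a fixed countable dense subset whose loss is within $1/n$ of the infimum.

## Appendix. Auxiliary Results and Missing Proofs

### A. Proof of Lemma 3

Fix either of the two triples $(u,x,v)$. We first show that
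$$Z_x=\int\log|s\,g(s)|\,d\mu_x$$
is finite.

The function $s\mapsto g(-s)$ is bounded and continuous on $-u\le\operatorname{Re}s\le q$, holomorphic inside, and positive at real points. Apply Lemma 2 to it at any interior real point. The density in that lemma lies between two positive multiples of $e^{-\pi|\omega|/(q+u)}$. Since $\log|g|$ is bounded above, it follows that
$$\int\big|\log|g(u+\mathrm i\omega)|\big|\,e^{-\pi|\omega|/(q+u)}\,d\omega<\infty .$$
The density of $\mu_x$ is $O(e^{-\pi|\omega|/(v-u)})$, and $v-u\le q+u$ for both triples. So $\log|g|$ is $\mu_x$-integrable. So is $\log|s|$, even when the line passes through the origin. Hence $Z_x$ is finite.

Now apply Lemma 2 to $F$, followed by Jensen's inequality:
$$\log|F(x)|\le\frac1\beta\Big(\int\log|s\,gF|\,d\mu_x-Z_x\Big)+\log B\le\frac1\beta\Big(\log\int|s\,gF|\,d\mu-Z_x\Big)+\log B.$$
The lemma follows with $C=e^{-Z_0/\beta}+e^{-Z_1/\beta}$. ∎

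### B. Proof of Lemma 4

Draw the bits of $\theta$ independently and uniformly, and fix $t_0\ge t_1$. Regard the policy as a function of its seed and the earlier values of $V$. Modify it by projecting $P_2^t$ onto $[1-\varepsilon_t,1+\varepsilon_t]$ for $t\ge t_0$.

On the same channel draws, the two policies agree whenever the original one satisfies $\|\mathbf P^t-\mathbf p^*\|\le\varepsilon_t$ for all $t\ge t_0$. It therefore suffices to show that, under the modified policy, the event
$$E=\{|P_1^t-p_1^*(\theta)|\le\varepsilon_t\text{ for all }t\ge t_0\}$$
has probability zero. A union over $t_0$ and Fubini's theorem then give the claim for almost every $\theta$.

Let $\theta$ and $\theta'$ differ exactly in coordinate $k$. Consider the two laws of the history $(\text{seed},V^1,\dots,V^{\tau_k-1})$. Equal pasts lead to equal powers. Integrating out the observations one at a time, from the last to the first, shows that the value of $H$ between these laws is at most
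$$t_02^{-k}+\sum_{t_0\le t<\tau_k}h_{k,t}.$$
Their total variation distance is therefore at most some $\alpha_k\to0$, uniformly in $\theta$.

Fix $\alpha>0$. Choose an event $E'$ with $\Pr(E\triangle E')<\alpha$ that depends only on the seed, finitely many bits and finitely many observations. Put
$$A_k=\{|P_1^{\tau_k}-p_1^*(\theta)|\le\varepsilon_{\tau_k}\}.$$
For large $k$, the event $E'$ does not involve bit $k$ or any observation from time $\tau_k$ on. So it defines the same set of histories under $\theta$ and $\theta'$. By Condition 1, the two sets of histories defined by $A_k$ are disjoint. Consequently,
$$\Pr\nolimits_\theta(A_k\cap E')+\Pr\nolimits_{\theta'}(A_k\cap E')\le\Pr\nolimits_\theta(E')+\alpha_k .$$

Averaging over $\theta$ gives $2\Pr(A_k\cap E')\le\Pr(E')+\alpha_k$. Since $E\subseteq A_k$ for large $k$, letting $k\to\infty$ yields $2(\Pr(E)-\alpha)\le\Pr(E)+\alpha$. Thus $\Pr(E)\le3\alpha$ for every $\alpha>0$, and $\Pr(E)=0$. ∎
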